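# From a Balanced Start, Rarest-First Delivers Large Files in Asymptotically Optimal Time for Exponentially Long

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the random-contact model of a BitTorrent swarm with non-persistent peers, rarest-first is unstable once the arrival rate $\lambda$ exceeds the seed's upload rate $U$. We show that, for large files, the instability takes exponentially long to appear and that rarest-first is optimal to first order in the meantime. We consider one swarm with unit-rate push contacts, fixed $U$, any $\lambda\ge1$, and a sufficiently large number $K$ of pieces. From a balanced initial state, with high probability, rarest-first keeps every piece well replicated for a time $e^{\Omega(\lambda K)}$. During this period the time spent per peer is within any fixed fraction of the optimum $K$. The same holds from the empty state if $U\ge2$ and $\lambda\le\exp(K^\gamma)$, where $\gamma>0$ is an absolute constant. Both statements extend to Rarest-First with Probabilistic Mode-Suppression (RFwPMS) when its parameter satisfies $\beta\ge\lambda/10$. We then add a guard to rarest-first that makes it stable for all parameters. For large $K$ and all $\lambda\ge1$, the guarded policy has stationary mean sojourn time at most $K+K^{1-\gamma}$ and refuses only $e^{-\Omega(\lambda K)}$ useful transfers per peer.

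**Index Terms**—P2P file-sharing, BitTorrent, rarest-first, mode-suppression, metastability, calibration.

## I. INTRODUCTION

A seed holds a file of $K$ pieces. Peers arrive empty at rate $\lambda$, meet one another at random, and leave as soon as they have the file. If a peer is contacted once per unit time and a contact carries one piece, a download takes about $K$ units of time at best. BitTorrent [1] pursues this limit with the *rarest-first* (RF) rule, which transfers the least replicated of the useful pieces.

Theory and measurement disagree about this rule. Hajek and Zhu [2] proved that RF, like every policy that never refuses a useful transfer, is unstable when $\lambda$ exceeds the seed's rate. One piece eventually becomes rare, and the peers waiting for it pile up. This is the *missing-piece syndrome*. Yet Legout, Urvoy-Keller and Michiardi [3] found that RF keeps real torrents well diversified.

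The theoretical response has been to design stable policies that refuse some useful transfers. Khan, Moharrami and Subramanian [4] proposed RFwPMS with the aim of refusing as few as possible. They bound its mean sojourn time by $O(K^6)$, while their simulations give values close to $K$ (506.4 for $K=500$). Three questions arise:

- How long does RF work before a piece becomes rare?
- While it works, how close to $K$ is the download time?
- How many transfers must be refused to obtain stability?

We address all three for a single swarm with a large file.

### A. Related Work

- Zhu and Hajek [5] showed that a short stay after completion restores stability. Our peers leave immediately.
- Massoulié and Vojnović [6] obtained asymptotically optimal sojourn times for random piece selection, and Lin, Fan, Lui and Chiu [7] sharpened the estimates. These results concern a deterministic large-system limit in which each arrival is handed a piece.
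- Norros, Reittu and Eirola [8], Oğuz, Anantharam and Norros [9], and Bilgen and Wagner [10] studied stabilizing rules for non-persistent peers. Our guard is a global-count version of two ideas in [9]: give only rare pieces to newcomers, and delay departures that would remove a rare piece.
- Reddyvari, Parag and Shakkottai [11] proved that mode-suppression is stable, with a sojourn time bounded independently of $\lambda$. RFwPMS [4] combines it with RF.

We know of no earlier theorem on the lifetime of RF in this model, nor of one showing that RF attains the optimal leading constant. One step of our proof uses the energy-increment argument of weak regularity [12], in the boosting form of [13], [14].

### B. Contributions

In a)–c), $U$ is fixed, $K$ is sufficiently large and $\lambda\ge1$.

a) From a balanced ("warm") state, RF keeps every piece with at least $1/20$ of the peers, and has nearly optimal delay, for a time $e^{\Omega(\lambda K)}$. For $\lambda\le e^K$ the order of this exponent is sharp (Theorem 1).

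b) If $U\ge2$ and $\lambda\le\exp(K^\gamma)$, RF reaches a warm state from the empty one with high probability. This and the positive statement in a) also hold for RFwPMS with $\beta\ge\lambda/10$ (Theorem 1).

c) A guarded version of RF has stationary mean sojourn time $K+O(K^{1-\gamma})$ and departs from RF for an exponentially small fraction of time (Theorem 6).

d) The main tool is an energy inequality for policies that give priority to the rarest pieces (Lemma 3). It needs no symmetry or mean-field assumption.

### C. Organization

Section II gives the model. Section III treats RF and RFwPMS, and Section IV treats the guarded policy. Sections V and VI discuss and summarize the results. Three proofs are placed in the appendices.

### D. Notation

We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The letter $C$ denotes an absolute constant and $C_U$ a constant that may depend on $U$. Both may change from line to line. "Large $K$" means $K\ge K_0(U)$, with $K_0$ independent of $\lambda$.

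## II. SYSTEM MODEL

### A. Key Model Assumptions

We use the model of [2]. It is the single-swarm case of [4] with one optimistic-unchoke link per peer.

a) *Arrivals and departures*: Empty peers arrive as a Poisson process of rate $\lambda$. A peer leaves when it has all $K\ge2$ pieces. The seed has every piece, never leaves, and is not counted as a peer.

b) *Contacts*: Each peer contacts a uniformly chosen other peer at rate 1. The seed contacts a uniformly chosen peer at rate $U$. At a contact, the initiator may upload one piece.

### B. State Description

Peer $A$ holds the set $S_A$ and lacks $M_A=[K]\setminus S_A$. The state records the number of peers holding each set. Let $N$ be the population and $a(t)$ the number of arrivals in $(0,t]$.

**Definition 1.** The **chunk-count** $c_i$ is the number of peers holding piece $i$. Put $\underline c=\min_i c_i$, $\bar c=\max_ic_i$ and $\pi=\underline c/N$, with $\pi=0$ if $N=0$. The set of **rarest pieces** is $Q=\{i:c_i=\underline c\}$. The **deficit** of piece $i$ is $N-c_i$, and $d=N-\underline c$ is the largest deficit.

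An arrival raises every deficit by one. A download of piece $i$ lowers only the deficit of $i$, whether or not the receiver departs. Hence $d$ increases only at arrivals. The set $Q$ loses one member at each download of a member. When the last member is downloaded, $d$ drops by one and $Q$ is formed afresh. We call this the end of a **round**.

**Definition 2.** Let $G_k$ be the number of peers lacking at least $k$ pieces, and put

$$W=\sum_A|M_A|=\sum_{k=1}^KG_k,\qquad Y=\frac1K\sum_A|M_A|^2=\frac1K\sum_{k=1}^K(2k-1)G_k .$$

A state is **$\alpha$-staggered** if $G_k\ge\lambda(K-k)-\alpha\lambda K$ for all $k\in[K]$.

We always have $W\le Kd$. For $\alpha\ge1/K$, summation shows that an $\alpha$-staggered state satisfies

$$N\ge(1-2\alpha)\lambda K,\qquad d\ge(\tfrac12-2\alpha)\lambda K,\qquad Y\ge(\tfrac13-2\alpha)\lambda K^2. \tag{1}$$

**Definition 3.** Let $\kappa=10^{-4}$. A state is **warm** if it is $\kappa$-staggered, $d\le(\frac12+\kappa)\lambda K$, and $N\le\lambda K/\kappa^2$.

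For large $K$, an example is a state with about $\lambda$ peers of each size $0,\dots,K-1$ and nearly equal chunk-counts. No independence among the caches is required.

### C. Piece-Selection Policies

a) *RF*: Among the pieces that the uploader holds and the receiver lacks, transfer one with the smallest count. Ties are broken uniformly at random.

b) *RFwPMS* [4]: Choose a piece as in RF. If its count is $\bar c>\underline c$, transfer it only with probability $\exp(-(\bar c-\underline c)/(\beta K))$. We always assume $\beta\ge\lambda/10$.

c) *Guarded RF (GRF)*: Call piece $i$ **endangered** if $c_i<N/20$. If no piece is endangered, use RF. Otherwise use RF with two restrictions: only pieces of $Q$ are transferred, and a peer holding an endangered piece is not given its last piece.

### D. Bounds on Transition Rates

**Proposition 1.** *All three policies have the following properties.*

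- *(P1) If the receiver lacks at least two pieces, and the uploader holds pieces of $Q$ that the receiver lacks, then a uniformly chosen one of these is transferred.*
- *(P2) Pieces of $Q$ are downloaded at total rate at least $\pi d/2$. Under GRF with an endangered piece, this rate is at least $0.9(\underline c+U)$.*
- *(P3) If $\pi\ge1/20$ and $d\le\lambda K$, every peer downloads at rate at least $\rho=e^{-10}/20$.*

*Proof:* (P1) is immediate. A peer lacking piece $i$ is contacted by a holder of $i$ or by the seed at rate at least $(c_i+U)/N$. Taking $i\in Q$ gives (P2), except when the guard is active. In that case more than $19N/20$ peers lack $i$. Those who are refused lack only $i$ and so all hold one common endangered piece. They number fewer than $N/20$, which leaves at least $0.9N$ who accept. For (P3), note that $\bar c-\underline c\le d\le\lambda K$, so RFwPMS transfers with probability at least $e^{-10}$. ∎

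## III. METASTABILITY AND OPTIMALITY OF RAREST-FIRST

**Theorem 1.** *There are absolute constants $\gamma,C>0$ with the following property. Fix $U>0$, and let $K$ be large, $\lambda\ge1$ and $K^{-\gamma}\le\delta\le\gamma$. Let the policy be RF, or RFwPMS with $\beta\ge\lambda/10$. Put $t_\delta=\exp(\delta^C\lambda K)$, and consider the inequalities*

$$\pi(t)\ge\tfrac1{20}, \tag{2}$$

$$\frac1t\int_0^t|N(s)-\lambda K|\,ds\le\delta\lambda K. \tag{3}$$

*a) From any warm state, with probability at least $1-1/t_\delta$, (2) holds for all $t\le t_\delta$ and (3) holds for all $t\in[K/\delta^C,t_\delta]$.*

*b) Suppose $U\ge2$ and $\lambda\le\exp(K^\gamma)$. From the empty state, (2) and (3) hold for all $t\in[K/\delta^C,t_\delta]$ with probability tending to 1 as $K\to\infty$, uniformly in $\lambda,\delta,\beta$.*

*c) Suppose the policy is RF and $\lambda\le e^K$. From any warm state, (2) fails before time $e^{C\lambda K}$ with probability at least $1-e^{-K}$.*

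*Remark*: The quantity $(\lambda t)^{-1}\int_0^tN$ is the time spent in the network per arrival. By (3) it lies within $\delta K$ of $K$.

The key ideas of the proof are as follows:

- Peers cannot download faster than they are contacted, which forces $d\gtrsim\lambda K/2$ (Lemma 2).
- Priority to the rarest pieces forces the time average of $d$ down to $\lambda K/2$ (Lemma 3).
- The slack between the two bounds is too small to let $d$ climb to $N$, so no piece becomes rare (Lemma 4).

Let $\varepsilon_0$ be a sufficiently small absolute constant whose inverse is an integer. Call $\varepsilon$ *admissible* if $1/\varepsilon$ is an integer and $K^{-0.001}\le\varepsilon\le\varepsilon_0$. Put $H=K/\varepsilon$. In Lemmas 2–4, $K$ is large, $\lambda\ge1$, $\varepsilon$ is admissible, and the policy is any of the three.

**Lemma 2 (Regular Input).** *Suppose $N(0)\le\lambda K/\kappa^2$. With probability at least $1-\exp(-\varepsilon^6\lambda K)$, the following hold up to time $(\lambda K)^3$.*

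*i) Every interval of length $u\le H$ contains $\lambda u\pm\varepsilon^2\lambda K$ arrivals.*

*ii) $G_k(t)\ge\lambda\min\{t,K-k\}-\varepsilon^2\lambda K$ for all $k$. In particular, the state is $\varepsilon^2$-staggered for $t\ge K$.*

*iii) If the initial state is $\kappa$-staggered, the state is always $(\kappa+\varepsilon^2)$-staggered.*

**Lemma 3 (Energy Inequality).** *Suppose $N(0)\le\lambda H$. Outside an event of probability $e^{-\lambda K}$, either $a(H)>2\lambda H$, or for all $t\le H$*

$$\int_0^t d(s)\,\mathbf 1\{\pi(s)\ge\varepsilon\}\,ds\le\frac{W(0)+Ka(t)-Y(t)}2+\varepsilon\lambda K^2. \tag{4}$$

The proofs are in Appendices A and B.

*Intuition*: Imagine that a peer lacks each piece $i$ independently with probability $p_i$, and give it the energy $\frac12\sum_ip_i^2$. Suppose it receives a uniformly chosen missing piece from a large set $R$. Its energy then falls by about

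$$\frac{\sum_{i\in R}p_i^2}{\sum_{i\in R}p_i}\ \ge\ \frac1{|R|}\sum_{i\in R}p_i .$$

If $R\subseteq Q$, the right side sums to $d$ over all peers. Each arrival brings energy $K/2$, so $d$ should average at most $\lambda K/2$. Actual caches are dependent, and $Q$ reacts to all of them. Appendix B therefore replaces $p$ by a predictor fitted to the trajectory afterwards, and shows that few predictors are needed.

### A. One Stage

**Lemma 4.** *From a warm state, with probability at least $1-3\exp(-\varepsilon^6\lambda K)$:*

*i) $\pi\ge1/20$ throughout $[0,H]$;*

*ii) $\int_0^H|N-\lambda K|\,dt\le C\sqrt\varepsilon\,\lambda KH$;*

*iii) the state is warm at some time in $[H/2,H]$.*

*Proof:* Work on the events of Lemmas 2 and 3. The state at time $t$ is $\alpha(t)$-staggered, where $\alpha(t)=\kappa+\varepsilon^2$ for $t<K$ and $\alpha(t)=\varepsilon^2$ afterwards. Put $g=d/\lambda-K/2$. By (1), $g\ge-2\alpha K$.

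i) Let $t^*$ be the first time that $g>0.43K$, or $H$ if there is none. Before $t^*$ we have $d\le0.93\lambda K$ and $N\ge(1-3\kappa)\lambda K$, so $\pi\ge1/20$. Insert $W(0)\le(\frac12+\kappa)\lambda K^2$ and $Y(t^*)\ge(\frac13-3\kappa)\lambda K^2$ into (4). This gives $\int_0^{t^*}g\le(\frac1{12}+2\kappa+2\varepsilon)K^2$. Adding the negative part of $g$,

$$\int_0^{t^*}g^+\,dt\le(\tfrac1{12}+5\kappa+4\varepsilon)K^2\le0.085K^2. \tag{5}$$

Suppose $g(t^*)>0.43K$. Since $d$ grows only at arrivals, $g(t^*-u)\ge0.43K-u-\varepsilon^2K$. As $g(0)\le\kappa K$, it follows that $t^*\ge0.42K$. The integral in (5) is then at least $(0.42K)^2/2=0.0882K^2$, a contradiction. Hence $t^*=H$, and $g\le0.43K$ throughout.

ii) Let $k=\lceil\sqrt\varepsilon K\rceil$. Use $G_l\ge G_k$ for $l\le k$ and staggering for $l>k$ to get

$$Kd\ge W\ge(\tfrac12-2\alpha)\lambda K^2+k(G_k-\lambda K).$$

With (5), this yields $\int_0^H(G_k-\lambda K)^+\le\lambda K^3/k\le\sqrt\varepsilon\,\lambda KH$.

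At most $3\lambda H$ peers are present during $[0,H]$. Each makes at most $k$ downloads while it lacks fewer than $k$ pieces. By (P3), such downloads occur at rate at least $\rho(N-G_k)$. Lemma 9 in Appendix B therefore gives

$$\rho\int_0^H(N-G_k)\,dt\le3\lambda Hk+\lambda K^{1.7}$$

outside an event of probability $e^{-\lambda K}$. Finally, (1) gives $\int_0^H(\lambda K-N)^+\le C\varepsilon\lambda KH$. These three bounds prove ii).

iii) By (5), $g>\kappa K$ for a total time at most $K/\kappa$. By ii), $N>2\lambda K$ for a total time at most $C\sqrt\varepsilon H$. These sum to less than $H/2$, and every other time in $[H/2,H]$ is warm. ∎

*Proof of Theorem 1a):* Take $\varepsilon=1/\lceil\delta^{-3}\rceil$, which is admissible when $\gamma$ is small. Split time into *stages*. Each begins in a warm state and ends at the first warm time at least $H/2$ later. Apply Lemma 4 and the strong Markov property to the first $\lceil t_\delta\rceil$ stages. For $C\ge20$, all of them succeed with probability at least $1-1/t_\delta$. Then (2) holds up to $t_\delta$. The interval $[0,t]$ meets at most $1+2t/H$ stages, so summing ii) gives (3). ∎

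### B. Starting From the Empty State

**Lemma 5 (Start-Up).** *Let $U\ge2$, $1\le\lambda\le\exp(K^{0.0001})$ and $\varepsilon=1/\lfloor K^{0.001}\rfloor$. From the empty state under RF or RFwPMS, with probability tending to 1, $\pi\ge\varepsilon$ throughout $[0.501K,0.99K]$.*

The proof is in Appendix C.

*Proof of Theorem 1b):* Work on the events of Lemmas 2, 3 and 5, with the $\varepsilon$ of Lemma 5. Put $t_0=0.501K$ and define

$$d_*(t)=\frac\lambda K\int_0^{\min\{t,K\}}(K-u)\,du,\qquad Y_*(t)=\frac\lambda K\int_0^{\min\{t,K\}}(K-u)^2\,du .$$

Differentiation shows that $\int_0^td_*=(\lambda Kt-Y_*(t))/2$. Lemma 2ii) gives $d\ge d_*-2\varepsilon^2\lambda K$ and $Y\ge Y_*-C\varepsilon^2\lambda K^2$.

Now put $g=(d-d_*)/\lambda$. Let $t^*$ be the first time after $t_0$ that $g>0.48K$, or $H$ if there is none. On $[0.99K,t^*)$ we have $d\le0.98\lambda K$ and $N\ge0.989\lambda K$. Together with Lemma 5, this shows that $\pi\ge\varepsilon$ on $[t_0,t^*)$. Hence (4) gives

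$$\int_{t_0}^{t^*}g^+\,dt\le\frac1\lambda\int_0^{t_0}d_*\,dt+C\varepsilon K^2\le0.105K^2. \tag{6}$$

Since $d(t_0)\le a(t_0)$, we have $g(t_0)\le0.126K$. Since $d_*$ is nondecreasing, $g$ rises by at most $u+\varepsilon^2K$ in time $u$. If $g(t^*)>0.48K$, the integral in (6) is therefore at least

$$\tfrac12(0.48^2-0.126^2)K^2-C\varepsilon^2K^2>0.107K^2 .$$

This contradicts (6), so $t^*=H$.

By (6), $g\le\kappa K$ at some time in $[K,K/(2\kappa^2)]$. The state is then warm, and we apply part a) from the first warm time. The initial period contributes at most $\lambda K^2/\kappa^4$ to the integral in (3). This is absorbed for $t\ge K/\delta^C$, because the proof of a) gives (3) with $\delta/2$ in place of $\delta$. ∎

### C. Sharpness of the Exponent

*Proof of Theorem 1c):* Divide time into intervals of length $u=C_1K$, where $C_1$ is a large constant. Let $t$ be the end of the first interval with no arrival. Then $t\le2ue^{2\lambda u}$ except with probability $\exp(-e^{\lambda u})$.

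Condition on the arrival times. While (2) holds, each peer downloads at rate at least $1/20$. The probability that (2) holds for time $s$ and a given peer stays that long is thus at most $2^Ke^{-s/40}$. Each earlier interval has at most $\lambda u+1$ arrivals on average. On the event that (2) holds on $[0,t]$, the expectation of $N(t)$ is therefore at most

$$2^K\left(\lambda K/\kappa^2+\lambda u+1\right)\sum_{j\ge1}e^{-ju/40}\le e^{-2K}.$$

But (2) at time $t$ requires $N(t)\ge1$. ∎

## IV. STABILITY WITH EXPONENTIALLY RARE SUPPRESSION

**Theorem 6.** *GRF is positive recurrent for all $K\ge2$ and $\lambda,U>0$. There is an absolute constant $\gamma>0$ such that, for fixed $U$, large $K$ and all $\lambda\ge1$, the following hold in stationarity.*

*a) The mean sojourn time $T$ satisfies $K-U/\lambda\le T\le K+K^{1-\gamma}$. The lower bound holds for every stable policy.*

*b) The probability that some piece is endangered is at most $e^{-\gamma\lambda K}$. So is the mean number of refused useful transfers per peer.*

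We take the state space to be the set of states reachable from the empty one. By (P2), some download is always possible in a nonempty state. So the empty state is reachable from every state, and the chain is irreducible. The next two lemmas control the return to a warm state.

**Lemma 7 (Draining).** *Use GRF. Let $h\ge1$ and $n_0\ge N(0)+Kh$ be integers, and let $\tau_h$ be the first time that $N<20(h+1)$. There is a constant $D$, depending only on $U$ and $\min\{\lambda,1\}$, such that:*

*i) each $\min\{c_i,h\}$ is nondecreasing before $\tau_h$;*

*ii) with probability at least $1-e^{-n_0}$, either $\tau_h\le Dn_0$ or $\underline c\ge h$ by time $Dn_0$;*

*iii) if $h=\lceil2\lambda K\rceil$, then $\mathbb P(\tau_h>Dn_0)\le3e^{-n_0}$.*

*Proof:* i) A count $c_i$ drops only when a holder of $i$ departs. The guard permits this only if $c_i\ge N/20$, and $N/20\ge h+1$ before $\tau_h$.

ii) Before $\tau_h$, and while $\underline c<h$, the guard is active. Every download by an empty peer then raises $\sum_i\min\{c_i,h\}$, so there are at most $Kh\le n_0$ such downloads. After $3n_0$ arrivals, at least half of the peers are therefore empty. From then on the seed serves empty peers at rate at least $U/2$. Poisson tail bounds give the claim.

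iii) Once $\underline c\ge h$, this persists until $\tau_h$. Downloads then occur at rate at least $0.9h\ge1.8\lambda K$, by (P2) if the guard is active and because the rate is at least $\pi N$ otherwise. Enlarge $D$ and put $t=Dn_0$. Outside an event of probability $3e^{-n_0}$, if $\tau_h>t$, then $a(t)\le1.1\lambda t$ and at least $1.5\lambda Kt$ downloads occur by time $t$. This exceeds the possible total $K(n_0+a(t))$. ∎

**Lemma 8 (Recovery).** *Use GRF with $K$ large and $\lambda\ge1$. From any state, the hitting time of the warm states has fourth moment at most $C_U(N(0)+\lambda K)^C$.*

*Proof:* By Lemma 7iii), the set $\{N\le41\lambda K\}$ is reached in a time with polynomially bounded moments. We claim that, from this set, a warm state is reached within time $(\lambda K)^3$ with probability at least $1/2$. After a failed attempt, $N$ is at most $41\lambda K$ plus a Poisson variable of mean $\lambda(\lambda K)^3$. Repeating the attempt then proves the lemma.

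To prove the claim, take $\varepsilon=\varepsilon_0$ and $h=\lceil\lambda K/25\rceil$, and work on the event of Lemma 2. From time $K$ on, $N\ge20(h+1)$. By Lemma 7i) and ii), with high probability $\underline c\ge h$ from time $C_U\lambda K^2$ up to time $(\lambda K)^3$. By Lemma 7iii), with high probability there is a later stopping time $\sigma\le C_U\lambda^2K^2$ at which $N\le41\lambda K$.

On $I=[\sigma,\sigma+K/(2\kappa^2)]$ we have $N\le\lambda K/\kappa^2$, and hence $\pi\ge\kappa^2/25\ge\varepsilon_0$. Lemma 3, applied from $\sigma$, gives

$$\int_I(d/\lambda-K/2)\,dt\le21K^2$$

with high probability. The integrand must be at most $\kappa K$ somewhere in $I$, and the state at that time is warm. ∎

*Proof of Theorem 6:* By Lemma 7iii), a fixed finite set has finite mean hitting time from every state. Each state has finitely many neighbors, so the chain is positive recurrent. Under any stable policy, downloads occur at mean rate $\lambda K$, and their rate never exceeds $N+U$. Little's law gives the lower bound in a).

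For the remaining bounds, use the stages from the proof of Theorem 1a). Their initial states form a Markov chain on the finite set of warm states. Stationary expectations are ratios of mean integrals over a stage to mean stage lengths, with the initial state drawn from an invariant law of this chain.

Every stage lasts at least $H/2$. By Lemma 8, its length and the integral of $N$ over it have second moments at most $C_U(\lambda K)^C$. By Cauchy–Schwarz, the event on which Lemma 4 fails contributes at most

$$r_\varepsilon=C_U(\lambda K)^C\exp(-\varepsilon^6\lambda K/2)$$

to either mean. Otherwise the stage lasts at most $H$, contains no endangered piece, and satisfies Lemma 4ii). Therefore

$$\mathbb E N\le(1+C\sqrt\varepsilon)\lambda K+r_\varepsilon,\qquad \mathbb E\big[(N+U)\mathbf 1\{\pi<\tfrac1{20}\}\big]\le C_Ur_\varepsilon .$$

Take $\varepsilon=1/\lfloor K^{0.001}\rfloor$ in the first inequality to obtain a). Take $\varepsilon=\varepsilon_0$ in the second to obtain b), since contacts occur at rate at most $N+U$. ∎

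## V. DISCUSSION

### A. Sharing Versus Suppression

When $\lambda>U$, a stable policy must refuse some useful transfers [2]. For large files, Theorem 6 shows that exponentially few refusals suffice, at no first-order cost in delay. Theorem 1 explains why: a warm swarm running plain RF has time $e^{\Omega(\lambda K)}$ before any piece becomes rare. In this model, the instability in [2] is therefore compatible with good behavior such as that observed in [3].

### B. Comparison With [4]

The steady-state comparison of RFwPMS with mode-suppression in [4] uses $\lambda=4$, $\beta=1.7$ and $U=1$. For these values and large $K$, Theorem 1a) proves from a warm start the near-$K$ download time seen there. It does not determine the stationary sojourn time of RFwPMS itself. Our stationary result is for GRF.

### C. Scope

The results use exact chunk-counts and push contacts in one swarm. The constants are not optimized, and the required $K_0$ is far larger than practical file sizes. We do not prove that plain RF reaches a warm state from the empty one when $U<2$.

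## VI. CONCLUSIONS

For large files and a warm start, rarest-first attains the optimal download time to first order and does so for exponentially long. A guard that is almost never active makes this performance permanent. The proofs rest on one inequality, which bounds the largest deficit by the energy that arriving peers bring. Natural next problems are the second-order term in the sojourn time, start-up with a slow seed, and the extension to tit-for-tat contacts and interacting swarms.

## APPENDIX A: PROOF OF LEMMA 2

Put $\alpha=\varepsilon^2/10$. Generate the contacts that a peer receives from other peers by its own rate-1 Poisson clock. Measure its age from its arrival, or from time 0 if it is present initially. Call it *fast* if, for some $u\le K$, its clock rings more than $u+\alpha K$ times by age $u$. Peers are fast independently, each with probability at most $e^{-\alpha^2K/3}$.

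Apply Chernoff bounds on a time grid of spacing $\alpha K/10$. With probability at least $1-\exp(-\varepsilon^6\lambda K)$, the following hold up to time $(\lambda K)^3$:

- Every interval of length $u\le H$ has $\lambda u\pm\alpha\lambda K$ arrivals.
- At most $\alpha\lambda K$ initial peers are fast, and at most $\alpha\lambda K$ arrivals in any interval of length $K$ are fast.
- The seed makes at most $\alpha^2\lambda K^2$ contacts in any interval of length $K$.

The first item proves i). By the third, at most $\alpha\lambda K$ peers receive more than $\alpha K$ seed contacts in any interval of length $K$. Apart from these and the fast peers, a peer gains at most $u+2\alpha K$ pieces by age $u\le K$.

Counting the arrivals in the last $\min\{t,K-k-2\alpha K\}$ units of time gives

$$G_k(t)\ge\lambda\min\{t,K-k\}-5\alpha\lambda K .$$

This proves ii), and also iii) when $t\ge K-k-3\alpha K$. For smaller $t$, count as well the initial peers that lacked at least $\lceil k+t+2\alpha K\rceil$ pieces. At least $\lambda(K-k-t)-(\kappa+5\alpha)\lambda K$ of them still lack $k$ pieces at time $t$. Adding the two counts proves iii). ∎

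## APPENDIX B: PROOF OF LEMMA 3

Condition on the arrival times. Let $n$ be the number of peers present at some time in $[0,H]$, and assume $n\le3\lambda H$. These peers make at most $nK$ downloads.

**Lemma 9.** *Fix a family of at most $\exp(2\lambda K^{1.1})$ predictable rules $w$, each assigning a weight in $[0,1]$ to every possible download. Let $Z_w(t)$ be the total weight of the downloads up to time $t$, and $\Lambda_w(t)$ its compensator. With probability at least $1-e^{-\lambda K}$,*

$$\Lambda_w(t)\le Z_w(t)+\lambda K^{1.7}\quad\text{for all $w$ and all $t\le H$.} \tag{7}$$

*Proof:* Let $\theta=K^{-0.4}$ and $y=3\lambda K^{1.1}$. Since $1-e^{-\theta x}\ge x(1-e^{-\theta})$ on $[0,1]$, the process $\exp((1-e^{-\theta})\Lambda_w-\theta Z_w)$ is a supermartingale. By the maximal inequality, $\Lambda_w\le(1+\theta)Z_w+2y/\theta$ at all times, except with probability $e^{-y}$. Now use $Z_w\le3\lambda K^{2.001}$ and a union bound. ∎

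We apply (7) to the rules introduced in Steps 1–3 below.

### Step 1: The set $Q$ is usually large

Give weight 1 to downloads of pieces of $Q$ made while $|Q|\le\varepsilon^4K$. There are at most $\varepsilon^4K$ of these per round. At most $n$ rounds end by time $H$, because each lowers $d$ by one. By (P2) and (7),

$$\int_0^Hd\,\mathbf 1\{\pi\ge\varepsilon,\ |Q|\le\varepsilon^4K\}\,ds\le\frac2\varepsilon\left(\varepsilon^4K(n+1)+\lambda K^{1.7}\right)\le C\varepsilon^2\lambda K^2. \tag{8}$$

Call a time *good* if $\pi\ge\varepsilon$ and $|Q|>\varepsilon^4K$.

### Step 2: Most peers hold many pieces of $Q$

Call a peer $A$ *poor* if $|Q\cap S_A|<\varepsilon^{13}K$, and let $N_p$ be the number of poor peers. We show that

$$\int_0^HN_p\,\mathbf 1\{s\text{ is good}\}\,ds\le C\varepsilon^2\lambda K^2. \tag{9}$$

Define the *exposure* of $A$ to piece $i$ as the total past time during which $A$ was present, $\pi\ge\varepsilon$ and $i\in Q$. Call $A$ *underexposed* if at least $\varepsilon^4K/2$ pieces of the current $Q$ have exposure below $\varepsilon^7K$. Each piece can accumulate only $\varepsilon^7K$ exposure while below this threshold. So $A$ is present and underexposed at good times for a total time at most $2\varepsilon^3K$. Underexposed peers contribute at most $6\varepsilon^2\lambda K^2$ to (9).

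For each set $\mathcal T$ of peers and each $J\subseteq[K]$, include the rule that gives weight 1 to downloads of pieces of $J$ by peers of $\mathcal T$. There are at most $2^{n+K}$ such rules. At a good time $t$, take $J=Q(t)$, and let $\mathcal T$ be the poor peers that are not underexposed. Then $Z_w(t)\le|\mathcal T|\varepsilon^{13}K$.

Each peer of $\mathcal T$ lacks at least $\varepsilon^4K/4$ pieces of $J$ with exposure at least $\varepsilon^7K$. Throughout the exposure to such a piece, the peer downloaded it at rate at least $\varepsilon/K$, by (P1). Hence $\Lambda_w(t)\ge|\mathcal T|\varepsilon^{12}K/4$. Now (7) gives $|\mathcal T|\le\varepsilon^{-13}\lambda K^{0.7}$. Multiplying by $H$ completes the proof of (9).

### Step 3: A small family of predictors

Put $\tau=\varepsilon^{20}K$, $L=H/\tau=\varepsilon^{-21}$, $t_j=j\tau$ and $\eta=\varepsilon^{24}$. For each of the $n$ peers, let $X_{A,j}\in\{0,1\}^K$ be the indicator of the pieces that $A$ lacks at time $t_j$. It is all ones before $A$ arrives and zero after $A$ leaves.

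A *predictor* is an array of vectors $P_{A,j}\in[0,1]^K$, $0\le j\le L$. It is *calibrated* if, for every $j$ and every $R\subseteq[K]$,

$$\sum_A\left|\langle X_{A,j}-P_{A,j},\varphi_A\rangle\right|\le\eta nK \tag{10}$$

for each of the three tests

$$\varphi_A=\mathbf 1_R,\qquad \varphi_A=\mathbf 1_RP_{A,j},\qquad \varphi_A=P_{A,j+1}\quad(j<L).$$

Products of vectors are taken coordinatewise.

We claim that a fixed family of at most $\exp(\lambda K^{1.1})$ predictors contains a calibrated one for every trajectory. Start from $P=0$. If (10) fails, let $s_A=\pm1$ be the sign of the inner product for $A$. Replace $P_{A,j}$ by $P_{A,j}+\eta s_A\varphi_A$, clipped to $[0,1]^K$. This lowers $\sum_{A,j}\|X_{A,j}-P_{A,j}\|^2$ by at least $2\eta^2nK-\eta^2nK=\eta^2nK$. The sum starts at most $(L+1)nK$, so there are at most $2\varepsilon^{-69}$ updates.

An update is specified by $j$, the test, $R$ and the signs. This leaves at most $3(L+1)2^{K+n}$ choices. The number of possible outcomes is thus at most $\exp(C\varepsilon^{-70}\lambda K)\le\exp(\lambda K^{1.1})$, as claimed.

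For each predictor in the family, include the rule that gives weight $P_{A,j}(i)$ to a download of piece $i$ by peer $A$ during $(t_{j-1},t_j]$. These weights are deterministic. Since (7) holds for the whole family, we may now fix a calibrated $P$, although it depends on the trajectory.

### Step 4: The total weight is at most the energy

For $J\le L$, the second and third tests give

$$Z_P(t_J)=\sum_A\sum_{j=1}^J\langle P_{A,j},X_{A,j-1}-X_{A,j}\rangle\le\sum_A\sum_{j=1}^J\langle P_{A,j},P_{A,j-1}-P_{A,j}\rangle+2L\eta nK .$$

Since $\langle v,u-v\rangle\le(\|u\|^2-\|v\|^2)/2$, the last double sum is at most $\frac12\sum_A(\|P_{A,0}\|^2-\|P_{A,J}\|^2)$.

Write $|X|$ for the number of ones in $X$. Using $p^2\le p$, and $p^2\ge2xp-x^2$ with $x=|X_{A,J}|/K$, we have

$$\|P_{A,0}\|^2\le|X_{A,0}|+|\langle X_{A,0}-P_{A,0},\mathbf 1\rangle|,$$

$$\|P_{A,J}\|^2\ge|X_{A,J}|^2/K-2|\langle X_{A,J}-P_{A,J},\mathbf 1\rangle| .$$

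A peer that has not arrived by $t_J$ contributes zero to $|X_{A,0}|-|X_{A,J}|^2/K$. The first test now gives

$$Z_P(t_J)\le\frac{W(0)+Ka(t_J)-Y(t_J)}2+C\varepsilon^2\lambda K^2. \tag{11}$$

### Step 5: Weight accumulates at rate about $d$

Fix a time $s\in(t_{j-1},t_j]$ and an uploader $B$ that is not poor. Put $R=Q\cap S_B$, so that $|R|\ge\varepsilon^{13}K$. For a present peer $A$, let

$$m_A=|R\cap M_A(s)|,\qquad x_A=m_A/|R| .$$

Every piece of $R$ is lacked by exactly $d$ peers, so $\sum_Ax_A=d$.

Let $\sigma_A$ be the expected weight of a contact from $B$ to $A$, with $\sigma_B=0$. Let $b_A$ be the number of downloads by $A$ in $(t_{j-1},t_j]$. Abbreviate $X=X_{A,j}$ and $P=P_{A,j}$, and put

$$e_A=|\langle X-P,\mathbf 1_R\rangle|+|\langle X-P,\mathbf 1_RP\rangle| .$$

Then $\langle\mathbf 1_R,P\rangle\ge m_A-b_A-e_A$, and $\sum_Ae_A\le2\eta nK$ by (10).

Suppose $x_A\ge\varepsilon^4$. Then $m_A\ge\varepsilon^{17}K\ge2$, so (P1) applies. Since $M_A(s)\supseteq M_A(t_j)$,

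$$
\begin{aligned}
m_A\sigma_A&=\sum_{i\in R\cap M_A(s)}P(i)\ \ge\ \langle X,\mathbf 1_RP\rangle\ \ge\ \langle\mathbf 1_R,P^2\rangle-e_A\\
&\ge2x_A\langle\mathbf 1_R,P\rangle-x_A^2|R|-e_A\ \ge\ x_Am_A-3(b_A+e_A).
\end{aligned}
$$

Weights are nonnegative, so for every present $A$, whatever the value of $x_A$,

$$\sigma_A\ge x_A-\varepsilon^4-\frac{3(b_A+e_A)}{\varepsilon^{17}K}.$$

Let $D_j$ be the total number of downloads in $(t_{j-1},t_j]$. Summing over $A$ gives

$$\sum_A\sigma_A\ge d-\xi_j,\qquad \xi_j=\varepsilon^4n+\frac{3(D_j+2\eta nK)}{\varepsilon^{17}K}.$$

Each ordered pair of peers makes contact at rate $1/(N-1)\ge1/N$. Sum over the $N-N_p$ uploaders that are not poor, and use $d\le N$. This shows that

$$\Lambda_P'(s)\ge d-N_p-\xi_j. \tag{12}$$

Since $\sum_jD_j\le nK$, our choices of $\tau$ and $\eta$ give $\tau\sum_j\xi_j\le C\varepsilon^2\lambda K^2$.

### Step 6: Combining the bounds

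Integrate (12) over the good times up to $t_J$, and apply (7), (8), (9) and (11). This proves (4) at grid times with error $C\varepsilon^2\lambda K^2$.

Between grid times, the left side of (4) grows by at most $n\tau\le\varepsilon^2\lambda K^2$. The quantity $W(0)+Ka(t)-Y(t)$ is nondecreasing. So (4) holds for all $t\le H$ when $\varepsilon_0$ is small enough. ∎

## APPENDIX C: PROOF OF LEMMA 5

Put $t_1=K^{0.9995}$ and $x=\lceil2\varepsilon\lambda K\rceil$. All the events below have probability tending to 1.

*No early departures.* We have $a(t_1)\ge\lambda t_1/2\ge2x$ and $a(K)\le2\lambda K=e^{o(t_1)}$. By Chernoff and union bounds, every peer receives at most $2(1+U)t_1$ contacts before $t_1$. From $t_1$ until the first departure, each peer is contacted at rate at most $1+2U/t_1$. Hence no peer receives $K$ contacts by time $0.99K$. Up to that time nobody leaves, and all counts are nondecreasing.

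*Every piece enters.* While the swarm is nonempty and some count is zero, each seed contact introduces a new piece. As $U\ge2$, all counts are positive by time $0.5005K$.

*No peer collects many rare pieces.* Both policies can be described by lists. The uploader lists its pieces by increasing count, with uniform tie-breaking. Under RFwPMS it may delete the final block of most frequent pieces, using a coin that does not depend on the receiver. The receiver takes the first listed piece that it lacks.

For $y\le x$, call a download *$y$-low* if the piece has count below $y$ just before it. There are at most $Ky$ such downloads. Let $v_y$ be the rate at which a given peer is shown a list whose first entry has count below $y$. Include a fictitious self-contact at rate $1/(N-1)$, so that $v_y$ is the same for all peers. Each peer makes $y$-low downloads at rate at most $v_y$. After $t_1$, their total rate is at least $v_y(N-y)\ge v_yN/2$.

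Each $y$-low download after $t_1$ therefore goes to a specified peer with conditional probability at most $4/(\lambda t_1)$. That peer makes more than $8Ky/(\lambda t_1)+t_1$ of them with probability at most $e^{-t_1}$. Take a union bound over peers and over $y$. Up to time $0.99K$, every peer holds at most

$$\ell_y=C_U\left(t_1+\frac{Ky}{\lambda t_1}\right)$$

pieces whose current count is at most $y$.

*The smallest count grows quickly.* Suppose $\underline c=y\in[1,x)$ and $|Q|=j$, at a time after $t_1$. At least $jy/\ell_y$ peers hold a piece of $Q$, and each uploads such a piece at rate at least $1/2$. Stop the process at time $0.99K$ or when one of the preceding bounds fails. The expected time, after $0.5005K$, for $\underline c$ to reach $x$ is then at most

$$\sum_{y=1}^{x-1}\sum_{j=1}^K\frac{2\ell_y}{jy}\le C_U\log K\left(t_1\log x+\frac{Kx}{\lambda t_1}\right)=O(K^{0.9996}\log K).$$

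By Markov's inequality, $\underline c\ge x$ by time $0.501K$ with probability tending to 1. Since $N\le2\lambda K$, it follows that $\pi\ge\varepsilon$ on $[0.501K,0.99K]$. ∎
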